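# Sharp Limits to the Consistency of Conditional Mean Embeddings and the Plug-in HSCIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridge estimate of a conditional mean embedding (CME) is universally consistent in $L^2$. We determine how far this extends to $L^p$, and to the plug-in estimate of the Hilbert-Schmidt conditional independence criterion (HSCIC). For a Gaussian kernel and a Gaussian conditioning variable, we find the exact smoothness threshold for both problems, and the exact exponent of divergence below it. In particular, the sample mean of the squared HSCIC estimate can tend to infinity for jointly Gaussian, conditionally independent data. We also construct a single distribution on which no choice of regularisation parameter and bounded bandwidth makes the HSCIC estimate consistent in $L^q$, for any $q>1$. For $q=1$, universal consistency holds.

## 1 Introduction

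Kernel mean embeddings represent distributions as elements of a reproducing kernel Hilbert space (RKHS), and underlie widely used measures of dependence and discrepancy [6, 7]. Their conditional counterparts [20] are estimated by vector-valued ridge regression [8]. Park and Muandet [13] defined the conditional mean embedding (CME) as a Bochner conditional expectation, and proved that the ridge estimate is universally consistent. Sharper rates followed [22], including minimax optimal ones under source conditions [12].

Park and Muandet also used CMEs to define the Hilbert-Schmidt conditional independence criterion (HSCIC), which they estimate by plugging in three ridge estimates. The HSCIC has since been used to train counterfactually invariant predictors [15]. Its mean square was considered independently by Sheng and Sriperumbudur [19] as a scalar measure of conditional dependence.

One might expect the plug-in estimate to inherit the consistency of its ingredients. However, it contains a product of two regression estimates, so its mean square involves their fourth moments. Our main contribution is to show that the expectation is false, and to locate exactly where it fails. For example, let $Z,N,N'$ be independent standard normal variables, let

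$$X=\theta Z+N,\qquad Y=\theta Z+N',$$

and use Gaussian kernels of unit bandwidth. The true HSCIC is zero. For every regularisation sequence with $1/n\le\lambda_n\to0$, the sample mean of the squared estimate tends to zero if $\theta^2<27/4$, and to infinity if $\theta^2>27/4$.

This is an instance of a threshold that we obtain for general conditional distributions (Theorems 3.2 and 4.1). It also yields divergence in a simulation model of [13]. Finally, we show that even oracle tuning cannot restore universal consistency (Theorem 4.4), whereas truncating the estimate does.

Proofs are deferred to Appendix C, and rely on the tools of Appendices A and B.

## 2 Preliminaries

Let $(x_i,y_i,z_i)_{i=1}^n$ be an i.i.d. sample of $(X,Y,Z)$, where $Z$ is real-valued with distribution $P_Z$. We write $P_n$ for the empirical distribution of the $z_i$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\lambda$.

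### 2.1 Conditional mean embeddings and the HSCIC

Let $k_\mathcal X,k_\mathcal Y$ be measurable kernels bounded by 1, with separable RKHSs $\mathcal H_\mathcal X,\mathcal H_\mathcal Y$. On the conditioning space we use $k_\sigma(z,z')=e^{-(z-z')^2/(2\sigma^2)}$.

Let $\xi$ be a random variable in a separable Hilbert space $\mathcal H$, with $\|\xi\|\le1$. Write $\mathbb E[\xi\mid Z]=F(Z)$, and let $\mathcal G$ be the $\mathcal H$-valued RKHS with kernel $k_\sigma\mathrm{Id}$. The ridge estimate is

$$\hat F_\lambda=\operatorname*{arg\,min}_{G\in\mathcal G}\ \frac1n\sum_{i=1}^n\|\xi_i-G(z_i)\|^2+\lambda\|G\|_\mathcal G^2 .$$

Taking $\xi$ to be $k_\mathcal X(X,\cdot)$, $k_\mathcal Y(Y,\cdot)$ or their tensor product gives the CMEs $F_X,F_Y,F_{XY}$ and their estimates.

**Definition 2.1** ([13, Section 5.2]). The HSCIC and its plug-in estimate are the functions

$$H=\|F_{XY}-F_X\otimes F_Y\|,\qquad \hat H_\lambda=\|\hat F_{XY,\lambda}-\hat F_{X,\lambda}\otimes\hat F_{Y,\lambda}\| .$$

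The conditional Cauchy-Schwarz inequality gives $H\le1$. Put $d_X(z)=\|\hat F_{X,\lambda}(z)-F_X(z)\|$, define $d_Y$ and $d_{XY}$ likewise, and let $d_\Sigma=d_X+d_Y+d_{XY}$. Expanding the tensor product gives

$$d_Xd_Y-d_\Sigma-2\ \le\ |\hat H_\lambda-H|\ \le\ d_Xd_Y+d_\Sigma. \tag{1}$$

**Theorem 2.2** ([13, Theorem 4.4]). *If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then for every distribution, each of $d_X,d_Y,d_{XY}$ tends to zero in $L^2(P_Z)$, in probability.*

The statement in [13] concerns the excess surrogate loss. This equals the squared $L^2$ error, by the proof of Theorem 4.2 there. The following consequence is our benchmark.

**Proposition 2.3.** *Under the conditions of Theorem 2.2, $\|\hat H_{\lambda_n}-H\|_{L^1(P_Z)}\to0$ in probability. Moreover, $\|\min(\hat H_{\lambda_n},1)-H\|_{L^q(P_Z)}\to0$ in probability for every $1\le q<\infty$.*

### 2.2 The Gaussian kernel under Gaussian design

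Except in Section 4.2, we assume from now on that $P_Z=\mathcal N(0,1)$ and that $\sigma$ is fixed. Put

$$\kappa=\operatorname{arsinh}(\sigma/2),\qquad \alpha=\tanh\kappa=\sigma/\sqrt{\sigma^2+4}.$$

Let $h_j$ be the Hermite polynomials, orthonormal with respect to $\mathcal N(0,1)$. Mehler's formula states that, for $|w|<1$ and $x,x'\in\mathbb C$,

$$\sum_{j\ge0}w^jh_j(x)h_j(x')=(1-w^2)^{-1/2}\exp\frac{2wxx'-w^2(x^2+x'^2)}{2(1-w^2)}. \tag{2}$$

It gives the Mercer expansion $k_\sigma(z,z')=\sum_j\mu_j\phi_j(z)\phi_j(z')$ [17, Section 4.3.1], where

$$\mu_j=(1-e^{-2\kappa})e^{-2\kappa j},\qquad \phi_j(z)=\alpha^{-1/4}e^{-(1-\alpha)z^2/(4\alpha)}h_j(z/\sqrt\alpha).$$

The $\phi_j$ form an orthonormal basis of $L^2(P_Z)$. For $G=\sum_jc_j\phi_j$ with $c_j\in\mathcal H$, we have $\|G\|_\mathcal G^2=\sum_j\|c_j\|^2/\mu_j$, and we define

$$|G|_t^2=\sum_je^{2tj}\|c_j\|^2,\qquad t\ge0.$$

Ridge regression damps the coefficients beyond $K=K(\lambda)=\lfloor\log(1/\lambda)/(2\kappa)\rfloor$. Note that $\lambda\asymp e^{-2\kappa K}$.

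## 3 Conditional mean embedding in $L^p$

We first introduce the measure of smoothness that decides consistency.

**Definition 3.1.** The *index* of $F=\sum_ja_j\phi_j$ is

$$r(F)=\sup\{t\ge0:|F|_t<\infty\}=\liminf_{j\to\infty}\tfrac1j\log(1/\|a_j\|).$$

If $r(F)<\infty$, a set $\Lambda\subseteq(0,1)$ with $\inf\Lambda=0$ is *active* for $F$ if

$$\max(\|a_{K}\|,\|a_{K+1}\|)=e^{-r(F)K+o(K)}\qquad\text{as }\lambda\to0\text{ in }\Lambda,$$

where $K=K(\lambda)$. We call $F$ *regular* if $(0,1)$ is active.

The source condition with exponent $\beta$ in [12] says that $|F|_{\beta\kappa}<\infty$. So $r(F)/\kappa$ is the supremum of the source exponents of $F$.

Active sets are needed only because the coefficients may have long gaps. By the definition of the lower limit, there is always an active set consisting of infinitely many of the intervals $(e^{-2\kappa(K+1)},e^{-2\kappa K}]$. Every sequence $\lambda_n\to0$ with $\lambda_{n+1}/\lambda_n\to1$ visits such a set infinitely often.

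The threshold for $L^p$ is

$$t_p=\operatorname{artanh}\big((1-2/p)\,\alpha\big).$$

By strict convexity of $\operatorname{artanh}$ on $[0,1)$, we have $0<t_p<(1-2/p)\kappa$ for $2<p<\infty$. In particular, $2t_4<\kappa$.

Fix any sequence $\bar\lambda_n\to0$, and let $I_n=[1/n,\bar\lambda_n]$. All $o_p$ and $O_p$ terms below are *uniform* over the stated range of $\lambda$. The results therefore cover the sequences of Theorem 2.2, as well as any data-driven choice within that range.

**Theorem 3.2.** *Let $2<p<\infty$ and $r=r(F)$.*

1. *For $\nu\in\{P_Z,P_n\}$, we have $\|\hat F_\lambda-F\|_{L^2(\nu)}=o_p(1)$ on $I_n$.*
2. *If $r>t_p$, then $\|\hat F_\lambda-F\|_{L^p(P_Z)}=o_p(1)$ on $I_n$.*
3. *If $r<t_p$ and $\Lambda$ is active for $F$, then on $I_n\cap\Lambda$,*
$$\|\hat F_\lambda-F\|_{L^p(P_Z)}=\lambda^{-\frac{t_p-r}{2\kappa}+o_p(1)}.$$

A positive index forces $F$ to extend to an entire function (Appendix A). Every CME without such an extension therefore falls under part 3 for all $p>2$, although it is bounded.

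### 3.1 Comparison with existing results

Fischer and Steinwart [5] and Li et al. [12] bound the error in interpolation norms weaker than the one in which the target lies, and prove minimax lower bounds over source classes. Part 2 follows the same idea. Part 3 is a converse for each individual target. It does not follow from the growth of an interpolation norm, since a bounded function can have $|F|_t=\infty$ for all $t>0$. The main task is to exclude cancellation between the terms of the estimate.

Köhler [9] proves $L^p$ consistency of regularised kernel methods when $p$ is the growth order of the loss, which is $p=2$ here. Part 3 shows that this exponent cannot be raised, even for bounded responses. The inconsistency results of [3, 16] concern interpolation, whereas the estimates above are regularised and consistent in $L^2$.

The closest precedent is Pollard's theorem that Hermite partial sums need not converge in Gaussian $L^p$ for $p\ne2$ [14]. As $\sigma\to\infty$, $t_p$ tends to $\frac12\log(p-1)$, the exponential growth rate of $\|h_j\|_{L^p}$ [10]. Barzilai and Shamir [2, Appendix F] showed that the eigenfunctions $\phi_j$ are not uniformly sub-Gaussian. To our knowledge, the threshold and exponents for the ridge estimate are new, as are their consequences below.

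## 4 Empirical estimates of the HSCIC

By (1), the error of $\hat H_\lambda$ is governed by the product $d_Xd_Y$. We show that the two factors are large in the same place. That place is at distance of order $\sqrt{\log(1/\lambda)}$ from the origin, and within the range of the sample. Write $r_X=r(F_X)$ and $r_Y=r(F_Y)$.

**Theorem 4.1.** *Let $1<q\le2$ and $\nu\in\{P_Z,P_n\}$.*

1. *If $r_X+r_Y>2t_{2q}$, then $\|\hat H_\lambda-H\|_{L^q(\nu)}=o_p(1)$ on $I_n$.*
2. *If $r_X+r_Y<2t_{2q}$ and $\Lambda$ is active for both $F_X$ and $F_Y$, then on $I_n\cap\Lambda$,*
$$\|\hat H_\lambda-H\|_{L^q(\nu)}=\lambda^{-\frac{2t_{2q}-r_X-r_Y}{2\kappa}+o_p(1)}.$$

A common active set exists if $F_X=F_Y$, or if either CME is regular. The threshold and the exponent depend only on the two conditional marginals. They are the same whether or not $X$ and $Y$ are conditionally independent.

### 4.1 Examples

Let $T_n(\lambda)=\frac1n\sum_i\hat H_\lambda^2(z_i)$, the natural estimate of $\mathbb E[H^2(Z)]$.

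**Corollary 4.2.** *Let $X=\theta Z+N$ and $Y=\theta Z+N'$, with $Z,N,N'$ independent standard normal, so that $H=0$. Let $k_\mathcal X=k_\mathcal Y$ be Gaussian with bandwidth $\sigma_X$, and put $\gamma=\theta^2/(\sigma_X^2+2)$.*

1. *If $\gamma<\frac14+\frac2{\sigma^2}$, then $T_n(\lambda)=o_p(1)$ on $I_n$.*
2. *If $\gamma>\frac14+\frac2{\sigma^2}$, then on all of $I_n$,*
$$T_n(\lambda)=\lambda^{-2(t_4-r)/\kappa+o_p(1)},\qquad r=\operatorname{artanh}\frac1{\alpha(1+4\gamma)}<t_4.$$

The example in the introduction is the case $\sigma=\sigma_X=1$. When the CME is not entire, divergence occurs at every bandwidth.

**Corollary 4.3.** *Suppose that $F_X=F_Y$, and that for some $g\in\mathcal H_\mathcal X$, the function $\mathbb E[g(X)\mid Z=\cdot\,]$ does not agree almost everywhere with an entire function. Let $1/n\le\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$. Then along a deterministic subsequence, for all $1<q\le2$ and $\nu\in\{P_Z,P_n\}$,*

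$$\|\hat H_{\lambda_n}-H\|_{L^q(\nu)}=\lambda_n^{-t_{2q}/\kappa+o_p(1)}.$$

This applies to the multiplicative noise model of [13, Section 5.3]. There $X=m(Z)N$, where $m(z)=e^{-z^2/2}\sin2z$ and $N\sim\mathcal N(0,0.09)$, and all squared bandwidths are 10. Let $Y$ be a conditionally independent copy of $X$. For $g=k_\mathcal X(0,\cdot)$,

$$\mathbb E[g(X)\mid Z=z]=(1+0.009\,m(z)^2)^{-1/2}.$$

An entire extension would force $m$ to omit the two values $\pm i/\sqrt{0.009}$, contradicting Picard's theorem. Hence, along a subsequence, $T_n(\lambda_n)$ grows as a power of $1/\lambda_n$, with exponent $2t_4/\kappa\approx0.73$. This asymptotic statement does not conflict with the plots in [13], which use a fixed $\lambda$.

### 4.2 Tuning and universal consistency

It is natural to ask whether a smaller $\lambda$, or a shrinking bandwidth, restores universal consistency. Neither does. In this subsection $P_Z$ is not Gaussian, and we display the dependence on $\sigma$.

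**Theorem 4.4.** *Let $k_\mathcal X,k_\mathcal Y$ be Gaussian kernels on $\mathbb R$. There is one distribution of $(X,Y,Z)$ with the following property. For every $q>1$ there is $c_q>0$ such that, with probability tending to 1,*

$$\inf_{0<\sigma\le1,\ \lambda>0}\|\hat H_{\sigma,\lambda}-H\|_{L^q(P_Z)}\ge c_q,\qquad \inf_{0<\sigma\le1,\ \lambda>0}\|\hat F_{X,\sigma,\lambda}-F_X\|_{L^{2q}(P_Z)}\ge c_q.$$

Rescaling $Z$ replaces the bound $\sigma\le1$ by any other fixed bound. Thus the exponent 2 in Theorem 2.2 and the exponent 1 in Proposition 2.3 are both optimal, even if the parameters are chosen with knowledge of the distribution.

This obstruction differs from the hardness of conditional independence testing [18], which affects all procedures. By Proposition 2.3, $H$ can be estimated consistently in every $L^q$ with $q<\infty$, using the standard device of clipping [21].

## 5 Conclusion

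We found the smoothness threshold for $L^p$ consistency of the Gaussian-kernel CME estimate under Gaussian design, and the corresponding threshold for the plug-in HSCIC. Below these thresholds the errors diverge with explicit exponents. Over arbitrary designs, tuning does not remove the problem, so we recommend truncating $\hat H$ before averaging its square. We have not decided the boundary cases $r=t_p$ and $r_X+r_Y=2t_{2q}$.

## A Growth of Hermite Series

For $t>0$ and $x=x_1+ix_2$, formula (2) with $w=e^{-2t}$ and $x'=\bar x$ reads

$$\sum_je^{-2tj}|h_j(x)|^2=\frac{e^{2Q_t(x)}}{\sqrt{1-e^{-4t}}},\qquad Q_t(x)=\frac{x_1^2}{2(e^{2t}+1)}+\frac{x_2^2}{2(e^{2t}-1)}. \tag{3}$$

By Cauchy-Schwarz, if $|G|_t<\infty$, the series of $G$ converges locally uniformly on $\mathbb C$. We always use this entire version of $G$. For real $z$,

$$\|G(z)\|\le|G|_tW_t(z),\qquad W_t(z)^2:=\sum_je^{-2tj}\phi_j(z)^2=C_t\exp\Big(\frac{z^2}2\Big(1-\frac{\tanh t}\alpha\Big)\Big). \tag{4}$$

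Hence, for $2\le p<\infty$, $W_t\in L^p(P_Z)$ if and only if $t>t_p$.

The next lemma is a converse to (3). Estimates of this type are classical [1, 4], and we include the short proof.

**Lemma A.1.** *Let $f=\sum_jc_jh_j$ be entire, with $|f(x)|\le Me^{Q_t(x)}$ on $\mathbb C$. Then $|c_j|\le3j^{1/4}Me^{-tj}$ for $j\ge1$.*

*Proof.* Put $w=e^{-2t}$. The generating function of the Hermite polynomials gives

$$B(u):=\frac1{\sqrt{2\pi}}\int_{\mathbb R}f(x)e^{-(x-u)^2/2}\,dx=\sum_j\frac{c_ju^j}{\sqrt{j!}}.$$

The integrand has Gaussian decay on horizontal strips, so we may move the line of integration to $\operatorname{Im}x=(1-w)\operatorname{Im}u$. Inserting the bound on $f$ and evaluating the Gaussian integral gives $|B(u)|\le\sqrt{1+w}\,Me^{w|u|^2/2}$. Now apply Cauchy's estimate on the circle $|u|^2=j/w$, and use $j!\le e\,j^{j+1/2}e^{-j}$. ∎

**Theorem A.2** (Cartan's minimum modulus estimate, [11, Lecture 11]). *There is an absolute constant $C_0$ with the following property. If $\Psi$ is holomorphic on $|s-s_0|\le2eR$ and $\Psi(s_0)\ne0$, then*

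$$\log\Big|\frac{\Psi(s)}{\Psi(s_0)}\Big|\ge-C_0\log\max_{|s'-s_0|\le2eR}\Big|\frac{\Psi(s')}{\Psi(s_0)}\Big|$$

*on $|s-s_0|\le R$, outside a union of discs whose radii sum to at most $R/20$.*

The following lemma excludes cancellation. Put $V(t)=t-\sinh t\cosh t+\alpha\cosh^2t$.

**Lemma A.3.** *Let $J\subset(0,\infty)$ be a bounded open interval. Consider a sequence of triples $(K,G,\tilde G)$ with $K\to\infty$. Suppose that the Hilbert space-valued functions $G=\sum_jc_j\phi_j$ satisfy*

$$\text{(a)}\ \ |G|_t\le e^{tK+o(K)}\ \text{ for each }t\in J,\qquad\text{(b)}\ \ \max(\|c_K\|,\|c_{K+1}\|)\ge e^{-o(K)},$$

*and that the same holds for $\tilde G$. Let $t_0\in\bar J$ and $\epsilon>0$. Then all sufficiently late terms of the sequence admit an interval $S\subset\mathbb R$ such that*

$$P_Z(S)\ge e^{-(2\alpha\cosh^2t_0+\epsilon)K},\qquad \|G\|\,\|\tilde G\|\ge e^{(2V(t_0)-\epsilon)K}\ \text{ on }S.$$

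*Proof.* By continuity we may assume that $t_0\in J$. Take $R>0$ with $[t_0-7R,t_0+7R]\subset J$. Pairing $G$ with the unit vector along the larger of $c_K,c_{K+1}$ preserves (a) and (b), and does not increase $\|G(z)\|$. So we may assume that $G$, and likewise $\tilde G$, is scalar. Let $f=\sum_jc_jh_j$.

*Step 1: an upper bound.* The function $t\mapsto e^{-2tK}|G|_t^2$ is convex, so (a) holds uniformly for $|t-t_0|\le7R$. By (3), uniformly over these $t$ and all $y\in\mathbb C$,

$$|f(\sqrt Ky)|\le\exp\big(K(t+Q_t(y))+o(K)\big). \tag{5}$$

Put $\omega(s)=s+\frac12(1+e^{-2s})$. If $\operatorname{Re}s=t$, substitution gives $t+Q_t(2\cosh s)=\operatorname{Re}\omega(s)$. Hence the entire, $2\pi i$-periodic function

$$\Psi(s)=e^{-K\omega(s)}f(2\sqrt K\cosh s)$$

satisfies $|\Psi|\le e^{o(K)}$ on the strip $|\operatorname{Re}s-t_0|\le7R$.

*Step 2: the upper bound is attained somewhere.* We claim that $\max|\Psi|\ge e^{-o(K)}$ on the strip $|\operatorname{Re}s-t_0|\le R$. Otherwise, for some $\delta>0$, we have $|\Psi|\le e^{-\delta K}$ on this strip along a subsequence.

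Let $E_t$ be the ellipse $\{2\cosh s:\operatorname{Re}s=t\}$. The derivative

$$\partial_t\big(t+Q_t(y)\big)=1-\frac{y_1^2}{4\cosh^2t}-\frac{y_2^2}{4\sinh^2t} \tag{6}$$

is positive for $y$ inside $E_t$ and negative for $y$ outside it. We deduce that, for some $\delta'>0$ and all late terms of the subsequence,

$$|f(\sqrt Ky)|\le\exp\big(K(t_0+Q_{t_0}(y)-\delta')\big)\qquad\text{for all }y\in\mathbb C. \tag{7}$$

There are three cases.

- If $y\in E_t$ with $|t-t_0|\le R$, then $t+Q_t(y)\le t_0+Q_{t_0}(y)$ by (6). The assumed bound on $\Psi$ gives (7).
- If $y$ is inside $E_{t_0-R}$, then (6) is bounded below by a positive constant for $t\in[t_0-R/2,t_0]$, uniformly in $y$. Use (5) with $t=t_0-R/2$.
- If $y$ is outside $E_{t_0+R}$, then (6) is bounded above by a negative constant for $t\in[t_0,t_0+R/2]$, uniformly in $y$. Use (5) with $t=t_0+R/2$.

By (7) and Lemma A.1, $|c_K|$ and $|c_{K+1}|$ are $O(K^{1/4}e^{-\delta'K})$. This contradicts (b).

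*Step 3: moving to the real axis.* By periodicity, Step 2 gives a point $s_0$ of the narrow strip with $|\operatorname{Im}s_0|\le\pi$ and $|\Psi(s_0)|\ge e^{-o(K)}$. Since $2e+1<7$, Step 1 and Theorem A.2 give $|\Psi|\ge e^{-o(K)}$ on $|s-s_0|\le R$, outside discs of total diameter at most $R/10$.

If $|s_0-t_0|>R/2$, we can therefore move $s_0$ straight towards $t_0$, by a distance between $R/4$ and $R/2$, and retain the bound $|\Psi(s_0)|\ge e^{-o(K)}$. After a bounded number of moves, $|s_0-t_0|\le R/2$. One more application gives $|\Psi|\ge e^{-o(K)}$ on the real interval $[t_0-R/2,t_0+R/2]$, outside a set of length at most $R/10$.

The same holds for the function $\tilde\Psi$ built from $\tilde G$. So $|\Psi\tilde\Psi|\ge e^{-o(K)}$ at some point of this interval. By Step 1 and Cauchy's estimate, the derivative of $\Psi\tilde\Psi$ is at most $e^{o(K)}$ on $[t_0-R,t_0+R]$. Hence $|\Psi\tilde\Psi|\ge e^{-o(K)}$ on a subinterval $T$ of length $e^{-o(K)}$.

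Let $S=\{2\sqrt{\alpha K}\cosh t:t\in T\}$, which has length at least $e^{-o(K)}$. At $z=2\sqrt{\alpha K}\cosh t$, the normal density is $(2\pi)^{-1/2}e^{-2\alpha K\cosh^2t}$, and

$$|G(z)|=\alpha^{-1/4}e^{K(\omega(t)-(1-\alpha)\cosh^2t)}|\Psi(t)|=\alpha^{-1/4}e^{KV(t)}|\Psi(t)|.$$

Choosing $R$ small in terms of $\epsilon$ completes the proof. ∎

## B Sampling Error Bounds

The population ridge solution is $F_\lambda=\sum_jm_ja_j\phi_j$, where $m_j=\mu_j/(\mu_j+\lambda)$. Put

$$\|G\|_\lambda^2=\|G\|_{L^2(P_Z)}^2+\lambda\|G\|_\mathcal G^2,$$

so that $\|F_\lambda\|_\lambda\le1$. Since $\lambda/\mu_j\asymp e^{2\kappa(j-K)}$,

$$|G|_t\le Ce^{tK}\|G\|_\lambda\qquad(0\le t\le\kappa). \tag{8}$$

Call $\rho\in[0,\kappa)$ *admissible* if $|F|_\rho<\infty$. The value 0 is always admissible, and the supremum of the admissible values is $\min(r(F),\kappa)$. We have $m_j\le C\min(1,e^{-2\kappa(j-K)})$ and $1-m_j\le C\min(1,e^{2\kappa(j-K)})$. So, for admissible $\rho$,

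$$\big|F_\lambda-\mathbf 1_{\{t<\rho\}}F\big|_t\le Ce^{(t-\rho)K}\qquad(0\le t\le\kappa). \tag{9}$$

Fix $\tau$ with $t_4<\tau<\kappa/2$.

**Lemma B.1.** *Let $\rho$ be admissible, and let $\eta=\min(\kappa-2\tau,(\kappa-\rho)/2)$. Then on $I_n$,*

$$\|\hat F_\lambda-F_\lambda\|_\lambda=O_p(e^{-(\rho+\eta)K}).$$

*Proof.* Write $\mathbb E_n$ for the sample average, and let $\Delta=\hat F_\lambda-F_\lambda$. Subtracting the population normal equation from the empirical one, and testing against $\Delta$, gives

$$\|\Delta\|_\lambda^2=(\mathbb E_n-\mathbb E)\langle\xi-F_\lambda(Z),\Delta(Z)\rangle-(\mathbb E_n-\mathbb E)\|\Delta(Z)\|^2,$$

where $\Delta$ is held fixed in the expectations. Decompose $\xi-F_\lambda(Z)=\xi'-U(Z)$, with

$$\xi'=\xi-\mathbf 1_{\{\tau<\rho\}}F(Z),\qquad U=F_\lambda-\mathbf 1_{\{\tau<\rho\}}F.$$

Then $\|\xi'\|\le2$. Define two random variables that do not depend on $\lambda$:

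$$A_n^2=\sum_{j,l}e^{-2\tau(j+l)}\big|(\mathbb E_n-\mathbb E)[\phi_j\phi_l]\big|^2,\qquad B_n^2=\sum_je^{-2\eta j}\big\|(\mathbb E_n-\mathbb E)[\xi'\phi_j]\big\|^2.$$

Their expectations are at most $\mathbb E[W_\tau^4(Z)]/n$ and $4\mathbb E[W_\eta^2(Z)]/n$ respectively. By (4), $A_n$ and $B_n$ are thus $O_p(n^{-1/2})$. By Cauchy-Schwarz, for all $G,G'$,

$$|(\mathbb E_n-\mathbb E)\langle G,G'\rangle|\le A_n|G|_\tau|G'|_\tau,\qquad|(\mathbb E_n-\mathbb E)\langle\xi',G\rangle|\le B_n|G|_\eta. \tag{10}$$

Together with (8) and (9), this yields

$$\|\Delta\|_\lambda^2\le C\big(B_ne^{\eta K}+A_ne^{(2\tau-\rho)K}\big)\|\Delta\|_\lambda+CA_ne^{2\tau K}\|\Delta\|_\lambda^2.$$

On $I_n$ we have $e^{\kappa K}\le\sqrt n$, so $A_ne^{2\tau K}\le A_nn^{\tau/\kappa}=o_p(1)$. The last term can therefore be absorbed, and

$$\|\Delta\|_\lambda=O_p\big(e^{(\eta-\kappa)K}+e^{(2\tau-\kappa-\rho)K}\big).$$

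Both exponents are at most $-(\rho+\eta)K$. ∎

## C Proofs

### Proof of Proposition 2.3

The first claim follows from (1), Cauchy-Schwarz and Theorem 2.2. For the second, $0\le H\le1$ gives $|\min(\hat H,1)-H|^q\le|\hat H-H|$. ∎

### Proof of Theorems 3.2 and 4.1

In Theorem 3.2 put $q=p/2$, and in Theorem 4.1 put $p=2q$.

*Consistency in $L^2$.* For $\nu=P_Z$, use Lemma B.1 with $\rho=0$, and the convergence $F_\lambda\to F$ in $L^2(P_Z)$.

For $\nu=P_n$, fix $\lambda'>0$ and let $G=\hat F_\lambda-F_{\lambda'}$. Once $\bar\lambda_n\le\lambda'$, we have $\|G\|_\lambda\le2+o_p(1)$. By (8) and (10),

$$\|G\|_{L^2(P_n)}^2=\|G\|_{L^2(P_Z)}^2+o_p(1)=\|F-F_{\lambda'}\|_{L^2(P_Z)}^2+o_p(1).$$

The law of large numbers for the fixed function $F_{\lambda'}-F$ now gives

$$\|\hat F_\lambda-F\|_{L^2(P_n)}\le2\|F-F_{\lambda'}\|_{L^2(P_Z)}+o_p(1).$$

Letting $\lambda'\to0$ proves Theorem 3.2(1). In particular, $\|d_\Sigma\|_{L^q(\nu)}=o_p(1)$ for $q\le2$. By (1), it suffices to prove Theorem 4.1 with $d_Xd_Y$ in place of $\hat H_\lambda-H$.

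*Upper bounds.* Let $\rho$ be admissible, let $t\in(t_p,\kappa)$, and put $D=\hat F_\lambda-\mathbf 1_{\{t<\rho\}}F$. By (4), (8), (9) and Lemma B.1, uniformly in $z$,

$$\|D(z)\|\le O_p(e^{(t-\rho)K})\,W_t(z),\qquad\text{where }\|W_t\|_{L^p(\nu)}=O_p(1). \tag{11}$$

The quantity $\|D(z)\|$ differs from $\|\hat F_\lambda(z)-F(z)\|$ by at most 1, and equals it if $t<\rho$.

If $r>t_p$, we can choose $t<\rho$, which proves Theorem 3.2(2). If $r<t_p$, we take $\rho$ close to $r$ and $t$ close to $t_p$. This gives the upper bound in Theorem 3.2(3).

For Theorem 4.1, define $D_X,D_Y$ with a common $t$ and admissible $\rho_X,\rho_Y$. Then (11) gives

$$\big\|\,\|D_X\|\|D_Y\|\,\big\|_{L^q(\nu)}=O_p\big(e^{(2t-\rho_X-\rho_Y)K}\big).$$

Suppose that $r_X+r_Y>2t_p$. Since $2t_p\le2t_4<\kappa$, we can arrange that $\rho_X+\rho_Y>2t$. One of the two values, say $\rho_Y$, then exceeds $t$. So $d_Xd_Y\le\|D_X\|\|D_Y\|+d_Y$, and part 1 follows.

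The upper bound in part 2 follows by taking $\rho_X,\rho_Y,t$ close to $r_X,r_Y,t_p$, because

$$\big|d_Xd_Y-\|D_X\|\|D_Y\|\big|\le1+d_X+d_Y. \tag{12}$$

*Lower bounds.* We treat two regressions, labelled $X$ and $Y$. For Theorem 3.2(3), both are the given regression. In either theorem, each of the two has index $r<\kappa$.

Apply Lemma B.1 with $\rho$ close to $r$. It gives $\eta'>0$ such that the event

$$\Omega_n=\big\{\|\hat F_\lambda-F_\lambda\|_\lambda\le Me^{-(r+\eta')K}\text{ for both regressions and all }\lambda\in I_n\big\}$$

satisfies $\liminf_nP(\Omega_n)\to1$ as $M\to\infty$. Fix $M$. Take any sequence of sample sizes $n\to\infty$, of samples in $\Omega_n$, and of parameters $\lambda\in I_n\cap\Lambda$. Along it, $K\to\infty$.

Choose an interval $J=(t_p,t')\subset(0,\kappa)$ containing neither $r_X$ nor $r_Y$. For each regression, put

$$D=\hat F_\lambda-\mathbf 1_{\{t_p<r\}}F,\qquad G=e^{rK}D.$$

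We check the hypotheses of Lemma A.3. Hypothesis (a) follows from (8), the definition of $\Omega_n$, and (9) with $\rho$ arbitrarily close to $r$.

For (b), let $j\in\{K,K+1\}$. The $j$th coefficient of $D$ is $m_ja_j$ or $(m_j-1)a_j$, up to an error of norm at most $Me^{-(r+\eta')K}$. Both $m_j$ and $1-m_j$ are bounded away from zero. So (b) holds because $\Lambda$ is active.

Apply Lemma A.3 with $t_0=t_p$. Since $\tanh t_p=\alpha(1-1/q)$,

$$V(t_p)-\frac\alpha q\cosh^2t_p=t_p.$$

Integrating over $S$ therefore gives, for all late terms,

$$\big\|\,\|D_X\|\|D_Y\|\,\big\|_{L^q(P_Z)}\ge e^{(2t_p-r_X-r_Y-2\epsilon)K}. \tag{13}$$

The sequence was arbitrary. So for all large $n$, (13) holds simultaneously for all samples in $\Omega_n$ and all $\lambda\in I_n\cap\Lambda$. This proves Theorem 3.2(3). Since (12) also holds for the present $D_X,D_Y$, it proves Theorem 4.1(2) for $\nu=P_Z$.

For $\nu=P_n$ we have $p\le4$, and so

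$$\alpha\cosh^2t_p\le\frac\alpha{1-\alpha^2/4}=\sum_{i\ge0}\frac{\alpha^{2i+1}}{4^i}<\sum_{i\ge0}\frac{\alpha^{2i+1}}{2i+1}=\kappa.$$

As $e^{2\kappa K}\le n$, for small $\epsilon$ this gives $P_Z(S)\ge n^{-1+c}$.

Partition $\mathbb R$ into $\lceil n/\log^2n\rceil$ intervals of equal probability. By Chernoff's bound, with probability tending to 1, each contains at least half its expected number of sample points. Add this event to $\Omega_n$. For large $n$, the cells contained in $S$ carry at least half of its probability, so $P_n(S)\ge P_Z(S)/4$. Hence (13) holds for $P_n$, up to a constant factor. ∎

### Proof of Corollary 4.2

Here $F_X=F_Y=F$, and a Gaussian integral gives $\langle F(z),F(z')\rangle=Ce^{-\gamma(z-z')^2/2}$. Put $\alpha'=\alpha(1+4\gamma)$ and $x_\pm=(z\pm z')/\sqrt{2\alpha}$. By (2), for $0<w<1$,

$$\begin{aligned}\sum_jw^j\|a_j\|^2&=\frac C{\sqrt{1-w^2}}\iint\exp\Big(-\Big(\alpha+\frac{1-w}{1+w}\Big)\frac{x_+^2}4-\Big(\alpha'+\frac{1+w}{1-w}\Big)\frac{x_-^2}4\Big)dx_+dx_-\\&=\frac{C'}{\sqrt{(1-bw)(1-b'w)}},\end{aligned}$$

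where $b=(1-\alpha)/(1+\alpha)=e^{-2\kappa}$ and $b'=(\alpha'-1)/(\alpha'+1)\ge-b$.

If $\alpha'\le1/\alpha$, then $|b'|\le b$, so $r(F)\ge\kappa>t_4$.

If $\alpha'>1/\alpha$, then $b'>b>0$. Both factors have positive Taylor coefficients, and $cj^{-1/2}b'^j\le\|a_j\|^2\le Cb'^j$ for $j\ge1$. So $F$ is regular, with $r(F)=\operatorname{artanh}(1/\alpha')$.

Thus $r(F)<t_4$ if $\alpha'>2/\alpha$, and $r(F)>t_4$ if $\alpha'<2/\alpha$. Since $\alpha^{-2}=1+4/\sigma^2$, these are the stated conditions on $\gamma$. Apply Theorem 4.1 with $q=2$ and $\nu=P_n$. ∎

### Proof of Corollary 4.3

If $r_X>0$, then $\langle g,F_X(\cdot)\rangle=\mathbb E[g(X)\mid Z=\cdot\,]$ has an entire version, by (3). Hence $r_X=r_Y=0$. Apply Theorem 4.1(2) at those $n$ for which $\lambda_n$ lies in the active set described after Definition 3.1. ∎

### Proof of Theorem 4.4

*The distribution.* We take $X=Y\in\{-1,1\}$. On $z<0$, let $Z$ have density $e^z/2$, and let $X$ be a fair sign. There, $H$ and $\|F_X\|$ are positive constants.

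The remaining mass lies on triples of atoms, one for each *level* $l\ge1$ and each $0\le j\le3l$. The triple with centre $c_{jl}>0$ is as follows.

| Atom | Position | Mass | Value of $X$ |
|---|---|---|---|
| $\zeta_\pm$ | $c_{jl}\pm2^{-j-l}$ | $al^{-3}$ each | $\pm1$ |
| $\zeta_0$ | $c_{jl}+2^{-j}$ | $a4^{-l}l^{-8}$ | $1$ |

The constant $a$ makes the total atomic mass $1/2$. The centres are chosen so that each triple of level $l$ is at distance at least $2^l$ from the rest of the support. At every atom, $H=0$.

*The sample.* Let $L=\lceil2\log_2n\rceil$. With probability tending to 1, all of the following hold.

1. $P_n\{\zeta_\pm\}\ge al^{-3}/2$ in all triples with $l\le L$. This follows from Chernoff's bound.
2. $P_n\{\zeta_0\}\le2a4^{-l}l^{-5}$ in all triples. Indeed, Markov's inequality bounds the probability of a failure beyond level $l_0$ by $\sum_{l>l_0}(3l+1)/(2l^3)$, and the law of large numbers handles the finitely many other triples.
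3. No atom $\zeta_0$ of level $L$ is observed. This holds since $nL4^{-L}\to0$.
4. Distinct sample points are at least $2^{-4n^2}$ apart. Indeed, a level above $n^2$ is observed with probability $O(1/n)$, and the continuous part has bounded density.

We work on this event. Let $\hat F$ be any of the three estimates. Almost surely, each distinct sample point $\zeta$ carries a single response $\xi_\zeta$. The normal equations read

$$\hat F=\sum_\zeta k_\sigma(\zeta,\cdot)v_\zeta,\qquad\lambda v_\zeta=P_n\{\zeta\}\big(\xi_\zeta-\hat F(\zeta)\big), \tag{14}$$

where we set $v_\zeta=0$ at unobserved atoms. We claim that, for all $\sigma\le1$ and $\lambda>0$,

$$\sum_\zeta\|v_\zeta\|\le\min\big(\lambda^{-1},e^{Cn^3}\big). \tag{15}$$

Comparison with the zero function shows that the empirical loss and $\lambda\|\hat F\|_\mathcal G^2$ are at most 1. With (14), this gives the first bound.

For the second, let

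$$\ell_\zeta(z)=k_\sigma(\zeta,z)\prod_{\zeta'\ne\zeta}\Big(1-\frac{z-\zeta}{\zeta'-\zeta}\Big),$$

where the product is over distinct sample points. The function $(z-\zeta)^ik_\sigma(\zeta,z)$ has RKHS norm $\sigma^i\sqrt{i!}$ [21, Section 4.4]. So $\ell_\zeta$ has norm at most $M_n=(1+\sqrt n\,2^{4n^2})^n$. Comparison with the interpolant $\sum_\zeta\ell_\zeta\xi_\zeta$ gives $\|\hat F\|_\mathcal G\le nM_n$. Since $\langle v_\zeta,h\rangle=\langle\hat F,\ell_\zeta h\rangle_\mathcal G$ for all $h\in\mathcal H$, we obtain $\sum_\zeta\|v_\zeta\|\le n^2M_n^2\le e^{Cn^3}$.

Let $\lambda_0\in(0,1)$ be a small constant, to be chosen in Case 1.

*Case 1: $\lambda<\lambda_0\sigma$ and $\sigma>n^{-4}$.* Let $l^*$ be the largest integer $l$ with $4^{-l}l^{-4}\ge\lambda$. Put

$$l=\min(l^*,L),\qquad j=\lfloor\log_2(1/\sigma)\rfloor,\qquad\delta=2^{-l},\qquad u=2^{-j}/\sigma\in[1,2).$$

We can make $l$ as large as we wish by taking $\lambda_0$ small and $n$ large. Below, $o(\cdot)$ refers to $l\to\infty$, uniformly in everything else.

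If $l=L$, then $j\le2l$. Otherwise $2^j\le1/\lambda<4^{l+1}(l+1)^4$. In both cases $j\le3l$ for large $l$, so the triple $(j,l)$ exists. For this triple, properties 1–3 give

$$\lambda/P_n\{\zeta_\pm\}=o(\delta^2),\qquad P_n\{\zeta_0\}/\lambda=o(1).$$

By (15), the other sample points contribute at most $\min(\lambda^{-1},e^{Cn^3})e^{-4^l/2}=o(1)$ to $\hat F$ on the triple. Here we use the first term of the minimum if $l<L$, and $4^L\ge n^4$ if $l=L$.

Write $k_\pm,k_0$ for the kernel sections at the three atoms, and put $f_1=(k_++k_-)/2$ and $f_2=(k_+-k_-)/(2\delta)$. In the scalar RKHS, direct calculation gives

$$\|f_1\|^2=1+o(1),\quad\langle f_1,f_2\rangle=0,\quad\|f_2\|^2=u^2+o(1),\quad f_2(\zeta_0)=u^2e^{-u^2/2}+o(1).$$

The contribution of the triple to $\hat F$ is $G=f_1b_1+f_2b_2+k_0b_0$, where $v_{\zeta_\pm}=(b_1\pm b_2/\delta)/2$ and $v_{\zeta_0}=b_0$. Let $B=1+\|b_0\|+\|b_1\|+\|b_2\|$. Then (14) gives

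$$b_0=o(B),\qquad G(\zeta_\pm)=\xi_{\zeta_\pm}+o(1+\delta B).$$

Taking the half-sum and the divided difference of the last two equations, we obtain

$$b_1=O(1)+o(B),\qquad u^2b_2=\frac{\xi_{\zeta_+}-\xi_{\zeta_-}}{2\delta}+o(\delta^{-1}+B).$$

It follows that $B=O(1/\delta)$, and then that

$$\delta\hat F(\zeta_0)=\tfrac12e^{-u^2/2}(\xi_{\zeta_+}-\xi_{\zeta_-})+o(1).$$

Thus $\|\hat F_X(\zeta_0)\|$ and $\|\hat F_Y(\zeta_0)\|$ are at least $c2^l$, while $\|\hat F_{XY}(\zeta_0)\|\le C2^l$. So $\hat H(\zeta_0)\ge c4^l$ for large $l$. The atom $\zeta_0$ alone contributes at least $c\,4^{(q-1)l}l^{-8}$ to each of $\|\hat H-H\|_{L^q}^q$ and $\|\hat F_X-F_X\|_{L^{2q}}^{2q}$. Fix $\lambda_0$ so that this is at least 1 for all large $n$.

*Case 2: $\lambda\ge\lambda_0\sigma$ or $\sigma\le n^{-4}$.* Suppose first that $\lambda\ge\lambda_0\sigma$. The Fourier transform of $k_\sigma(0,\cdot)$ is at most $\sqrt{2\pi}\sigma$, so

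$$\int_{\mathbb R}\|\hat F(z)\|^2dz\le\sqrt{2\pi}\,\sigma\|\hat F\|_\mathcal G^2\le\sqrt{2\pi}/\lambda_0.$$

If instead $\sigma\le n^{-4}$, then (15) gives $\|\hat F(z)\|\le e^{Cn^3-n^4/2}$ whenever $z$ is at distance at least $n^{-2}$ from the sample.

In either situation, for each $\epsilon>0$ and all large $n$, the three estimates have norm at most $\epsilon$ outside a set of Lebesgue measure at most $A=A(\epsilon,\lambda_0)$. Recall that $H$ and $\|F_X\|$ are positive constants on $z<0$. For a small fixed $\epsilon$, both $|\hat H-H|$ and $\|\hat F_X-F_X\|$ therefore exceed a positive constant on a subset of $[-A-1,0]$ of Lebesgue measure at least 1. This subset has probability at least $e^{-A-1}/2$, which completes the proof. ∎
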